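# A Short Proof of the Convergence Bounds for Hierarchical Federated Learning with Asynchronous Edge-Cloud Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** HiFL is a hierarchical federated learning scheme in which edge nodes average client models synchronously and a cloud server mixes in edge models asynchronously. Wu et al. bounded its optimality gap for strongly convex and weakly convex losses by comparing edge training with a virtual centralized process. We prove both bounds, with their original constants, from a single two-line inequality about the cloud update. The proof needs no virtual model, no client drift estimate and no analysis of local descent. It holds for every run, allows the staleness to vary, and yields smaller constants. It also shows that the original bounds never fall below the initial optimality gap. For strongly convex losses, we therefore add a separate short estimate that does guarantee progress.

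**Index Terms.** Federated learning, asynchronous aggregation, convergence analysis, strong convexity, weak convexity.

## 1 Introduction

Federated learning (FL) trains a model on data that remain with many clients [2]. Hierarchical FL reduces long-distance traffic by placing edge nodes between the clients and the cloud [3]. In the HiFL scheme of Wu et al. [1], each edge node runs several synchronous rounds with its clients, and the cloud incorporates each edge model on arrival, as in FedAsync [4]. The main theoretical result of [1] bounds the optimality gap of the cloud model. It has a strongly convex form (Theorem 1 there) and a weakly convex form (Theorem 2 there).

The analysis in [1] follows the model through the hierarchy. It introduces a virtual gradient descent sequence for each cluster, bounds the deviation of the edge model from that sequence, and converts this deviation into a difference of losses. These estimates must then be carried through the edge rounds and the stale cloud updates.

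We show that all of these steps can be omitted. By the gradient bound assumed in [1], *any* uploaded model has an optimality gap no larger than the error term of the theorem, however it was trained. Convexity transfers this fact to the cloud model.

Our contributions are the following.

- We give a complete proof of both theorems of [1], with the same constants and learning rates and no additional hypothesis. It consists of one elementary lemma and one scalar recursion.
- We obtain sharper bounds that hold on every run, and we clarify how the single mixing weight in the original statements can be read when staleness varies.
- Independently of that proof, we give a contraction estimate for strongly convex losses that needs no gradient bound.

Section 2 recalls the algorithm, and Section 3 contains the whole proof. Section 4 gives the contraction estimate. Section 5 discusses earlier work and the origin of each ingredient, and Section 6 concludes.

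## 2 Preliminaries

### 2.1 Problem Definition

Client $k$ holds a dataset $\mathcal D_k$ and a differentiable loss $F_k:\mathbb R^d\to\mathbb R$. The clients are partitioned into clusters $\mathcal C^1,\dots,\mathcal C^M$, one for each edge node. Write $|\mathcal D^m|$ for the number of samples in cluster $m$ and $|\mathcal D|$ for the total. The edge and global losses are

$$F^m=\sum_{k\in\mathcal C^m}\frac{|\mathcal D_k|}{|\mathcal D^m|}F_k,\qquad F=\sum_k\frac{|\mathcal D_k|}{|\mathcal D|}F_k .$$

Let $\omega^*$ minimize $F$ over $\mathbb R^d$, so that $\nabla F(\omega^*)=0$.

### 2.2 HiFL Training Process

**1) Client-edge aggregation.** An edge node downloads a cloud model and sends it to its clients. Each client takes $c\ge1$ gradient steps with learning rate $\eta>0$. All client models in the cluster are then replaced by their average, weighted by data size. After $H\in[H_{min},H_{max}]$ such rounds, where $H_{min}\ge1$, the average is uploaded.

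**2) Edge-cloud aggregation.** The cloud starts from a fixed model $\omega(0)$. Let $y_t$ be the $t$-th upload. If it was trained from $\omega(t-\tau_t)$, its staleness is $\tau_t\in\{1,\dots,t\}$. The cloud sets

$$\omega(t)=(1-a_t)\,\omega(t-1)+a_t\,y_t,\qquad a_t\in[0,1]. \tag{1}$$

HiFL uses $a_t=\alpha_{\tau_t}$, where $\alpha_\tau=\alpha\upsilon^\tau$ and $\alpha,\upsilon\in(0,1)$. The theorems of [1] are written with a single weight $\alpha_\tau$ for all updates. Section 3 allows arbitrary weights $a_t$, which includes that case.

We denote the optimality gap by

$$e_t=F(\omega(t))-F(\omega^*)\ge0 .$$

## 3 Convergence Analysis

### 3.1 Definitions and Assumptions

We work with the hypotheses of [1]. A differentiable function $G$ is *$\sigma$-strongly convex* if, for all $u$ and $y$,

$$G(u)\ge G(y)+\langle\nabla G(y),u-y\rangle+\tfrac\sigma2\|u-y\|^2 . \tag{2}$$

**Assumption 1** *(Smoothness).* Each $\nabla F_k$ is $\beta$-Lipschitz, with $\beta>0$.

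**Assumption 2** *(Strong convexity).* Each $F_k$ is $\mu$-strongly convex, with $\mu>0$. (For $\mu=0$ the constants of Theorem 1 are undefined.)

**Assumption 3** *(Weak convexity).* Each $F_k+\frac\mu2\|\cdot\|^2$ is convex, with $\mu\ge0$.

These properties pass to weighted averages, and hence to $F^m$ and $F$. Assumptions 1 and 2 together imply $\mu\le\beta$.

The remaining hypotheses are imposed on a convex set $\Omega\subseteq\mathbb R^d$ that contains $\omega^*$ and all models of the run.

**Assumption 4** *(Bounds on the losses).* On $\Omega$, each $F_k$ is $\rho$-Lipschitz, and for $k\in\mathcal C^m$,

$$\|\nabla F_k-\nabla F^m\|\le\delta_k^m,\qquad\|\nabla F^m-\nabla F\|^2\le\Delta. \tag{3}$$

We put $\delta_{max}=\max_m\sum_{k\in\mathcal C^m}\frac{|\mathcal D_k|}{|\mathcal D^m|}\delta_k^m$. Moreover, the exact or unbiased stochastic gradient $g_k$ of client $k$ satisfies $\mathbb E\|g_k(\omega)\|^2\le V$ for $\omega\in\Omega$.

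In the weakly convex case, fix $\tilde\mu>\mu$ and define

$$G_x(\omega)=F(\omega)+\tfrac{\tilde\mu}2\|\omega-x\|^2 .$$

Define $G_{k,x}$ from $F_k$ in the same way.

**Assumption 5** *(Bounds on the regularized losses).* For $x,\omega\in\Omega$, we have $\|\nabla G_{k,x}(\omega)\|^2\le\tilde V$. The constants $\tilde\beta,\tilde\rho,\tilde\delta_{max},\tilde\Delta$ are the analogues of $\beta,\rho,\delta_{max},\Delta$ for the regularized losses.

By Jensen's inequality, Assumptions 4 and 5 give, respectively,

$$\|\nabla F(\omega)\|^2\le V,\qquad\|\nabla G_x(\omega)\|^2\le\tilde V\qquad(x,\omega\in\Omega). \tag{4}$$

The choice $\Omega=\mathbb R^d$ gives the statements as printed in [1]. However, a strongly convex function cannot have a bounded gradient on all of $\mathbb R^d$ [5]. We allow a general $\Omega$ so that the theorems are not vacuous and our proof does not rely on this inconsistency. For example, with exact gradients and a finite horizon there are only finitely many possible runs. One can then take $\Omega$ to be a ball, on which all the constants are finite.

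### 3.2 Convergence of HiFL

Both theorems follow from the next inequality.

**Lemma 1.** *Let $G$ be $\sigma$-strongly convex with $\sigma>0$. For all $x,y,u$ and all $a\in[0,1]$,*

$$G\big((1-a)x+ay\big)\le(1-a)\,G(x)+a\Big[G(u)+\frac{\|\nabla G(y)\|^2}{2\sigma}\Big].$$

*Proof.* By convexity, the left side is at most $(1-a)G(x)+aG(y)$. By (2) and completing the square,

$$G(y)-G(u)\le\langle\nabla G(y),y-u\rangle-\frac\sigma2\|y-u\|^2\le\frac{\|\nabla G(y)\|^2}{2\sigma}.\qquad\blacksquare$$

**Theorem 1.** *Let Assumptions 1, 2 and 4 hold, and let $\eta<1/\beta$. Put*

$$A_1=\frac1{2\mu},\qquad A_2=\rho H_{max}\Big(\frac{(\eta\beta+1)^c-1}{\beta}-\eta c\Big),\qquad A_3=\frac{cH_{max}\eta}2,$$

$$B=1-(1-\eta\mu)^{cH_{min}},\qquad C=\frac{A_1V+A_2\delta_{max}+A_3\Delta}{B}.$$

*After $T_c$ cloud updates, every run satisfies*

$$e_{T_c}\le\kappa\,e_0+(1-\kappa)\,C,\qquad\kappa=\prod_{t=1}^{T_c}(1-a_tB). \tag{5}$$

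For $a_t=\alpha_\tau$ we have $\kappa=\big(1-\alpha_\tau+\alpha_\tau(1-\eta\mu)^{cH_{min}}\big)^{T_c}$, and taking expectations in (5) gives exactly Theorem 1 of [1].

*Proof.* Apply Lemma 1 to the update (1), with $G=F$, $\sigma=\mu$ and $u=\omega^*$. By (4),

$$e_t\le(1-a_t)\,e_{t-1}+a_t\frac V{2\mu}. \tag{6}$$

Since $0<\eta\mu<1$, we have $0<B<1$. Bernoulli's inequality gives $A_2\ge0$, so $V/(2\mu)\le BC$. As $e_{t-1}\ge0$, it follows that

$$e_t\le(1-a_tB)\,e_{t-1}+a_tBC,\quad\text{that is,}\quad e_t-C\le(1-a_tB)(e_{t-1}-C). \tag{7}$$

The factors $1-a_tB$ are positive, so iterating gives $e_{T_c}-C\le\kappa(e_0-C)$. This is (5). $\blacksquare$

**Theorem 2.** *Let Assumptions 1, 3, 4 and 5 hold. Write $\sigma=\tilde\mu-\mu$, and let $\eta<\min(1/\beta,\,2/\sigma)$. Put*

$$\tilde A_1=\frac{12\rho^2H_{max}}{\sigma^3}+\frac{5\tilde\mu-\mu}{2\sigma^2},\qquad\tilde A_2=\frac{\tilde\rho H_{max}}{\tilde\beta}\big((\eta\tilde\beta+1)^c-1-\tilde\beta\eta c\big),\qquad\tilde A_3=\frac{2H_{max}}\sigma,$$

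$$\tilde B=1-\Big(1-\frac{\eta\sigma}2\Big)^{cH_{min}},\qquad\tilde C=\frac{\tilde A_1\tilde V+\tilde A_2\tilde\delta_{max}+\tilde A_3\tilde\Delta}{\tilde B}.$$

*After $T_c$ cloud updates, every run satisfies*

$$e_{T_c}\le\tilde\kappa\,e_0+(1-\tilde\kappa)\,\tilde C,\qquad\tilde\kappa=\prod_{t=1}^{T_c}(1-a_t\tilde B). \tag{8}$$

For $a_t=\alpha_\tau$ we have $\tilde\kappa=\big(1-\alpha_\tau+\alpha_\tau(1-\eta\sigma/2)^{cH_{min}}\big)^{T_c}$, and taking expectations in (8) gives exactly Theorem 2 of [1].

*Proof.* Let $x=\omega(t-1)$. The function $G_x$ is $\sigma$-strongly convex, because $G_x-\frac\sigma2\|\cdot\|^2$ differs from $F+\frac\mu2\|\cdot\|^2$ by an affine function. Since $\nabla G_x(\omega^*)=\tilde\mu(\omega^*-x)$, the bound (4) gives

$$G_x(\omega^*)-F(\omega^*)=\frac{\|\nabla G_x(\omega^*)\|^2}{2\tilde\mu}\le\frac{\tilde V}{2\sigma}.$$

Apply Lemma 1 to (1), with $G=G_x$ and $u=\omega^*$. Using $F\le G_x$, $G_x(x)=F(x)$ and (4), we obtain

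$$e_t\le(1-a_t)\,e_{t-1}+a_t\frac{\tilde V}\sigma. \tag{9}$$

Here $0<\tilde B<1$ because $0<\eta\sigma<2$. Also $\tilde A_2\ge0$ by Bernoulli's inequality, and $\tilde A_1\ge1/\sigma$ because $5\tilde\mu-\mu\ge5\sigma$. Hence $\tilde V/\sigma\le\tilde B\tilde C$, so (7) holds with $\tilde B,\tilde C$ in place of $B,C$. Iterating it gives (8). $\blacksquare$

This completes the proof of both results of [1]. Three remarks describe their scope.

**Remark 1** *(Sharper bounds).* Iterating (6) or (9) directly gives

$$e_{T_c}\le\kappa_0e_0+(1-\kappa_0)D,\qquad\kappa_0=\prod_{t=1}^{T_c}(1-a_t),$$

with $D=V/(2\mu)$ or $D=\tilde V/(\tilde\mu-\mu)$, respectively. These bounds contain no smoothness, Lipschitz or divergence constant, and they hold for arbitrary uploads $y_t\in\Omega$. For deterministic weights, the bounds on $\mathbb E\,e_{T_c}$ need (4) only in expectation, at the points where the proofs use it.

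**Remark 2** *(Comparison with the initial gap).* Take $a=1$, $y=\omega(0)$ and $u=\omega^*$ in Lemma 1. With $G=F$, this gives $e_0\le V/(2\mu)\le C$ in Theorem 1. With $G=G_{\omega^*}$, it gives $e_0\le\tilde V/(2\sigma)\le\tilde C$ in Theorem 2. The right sides of (5) and (8) are therefore never below $e_0$. In particular, the case $e_0>C$ considered in [1, Remark 3] cannot occur under these hypotheses.

**Remark 3** *(Varying staleness).* By Remark 2, the right sides of (5) and (8) are nondecreasing in each $a_t$. The single-weight formulas of [1] thus remain valid for varying or random staleness whenever $\alpha_\tau$ is a fixed upper bound on the weights.

They can fail if $\alpha_\tau$ is instead the *smallest* weight. Take two edge nodes with one client each, equal data sizes, and

$$F_1(\omega)=\tfrac12(\omega-1)^2,\qquad F_2(\omega)=\tfrac12(\omega+1)^2,\qquad\Omega=[-1,1].$$

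Let $\omega(0)=\omega^*=0$, $c=H_{min}=H_{max}=1$ and $\eta=\alpha=\upsilon=\frac12$. Suppose node 1 supplies the first $T_c-1$ updates, each with staleness $1$. Then $\omega(t)=1-(7/8)^t$ for $t<T_c$. Let node 2 supply the last update, with staleness $T_c$ and weight $2^{-T_c-1}$. As $T_c\to\infty$, we have $e_{T_c}\to\frac12$. With $\alpha_\tau=2^{-T_c-1}$, however, both single-weight formulas are $O(T_c2^{-T_c})$.

## 4 Effect of Staleness and Heterogeneity

Wu et al. conclude that low staleness speeds up training and that low heterogeneity improves its outcome. In view of Remark 2, Theorems 1 and 2 do not guarantee any progress. The following estimate supports those conclusions for strongly convex losses and exact gradients. It is not used in Section 3.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let (3) hold on $\Omega$. Run HiFL with exact gradients, $\eta<1/\beta$, weights $a_t=\alpha_{\tau_t}$ and staleness $\tau_t\le\tau$. With $B$ as in Theorem 1, put*

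$$R=\frac{\sqrt\Delta+2\eta\beta(c-1)\delta_{max}}\mu,\qquad r(\omega)=\max\{\|\omega-\omega^*\|-R,\,0\}.$$

*Then $r(\omega(t))\le(1-\alpha_\tau B)^{t/\tau}\,r(\omega(0))$ for all $t\ge0$.*

*Proof.* We use one standard fact [6]. If $f$ is $\mu$-strongly convex on $\mathbb R^d$ with $\beta$-Lipschitz gradient, and $0<\eta\le1/\beta$, then the map $\omega\mapsto\omega-\eta\nabla f(\omega)$ is $(1-\eta\mu)$-Lipschitz.

Fix a cluster $\mathcal C^m$, with weights $q_k=|\mathcal D_k|/|\mathcal D^m|$, current client models $w_k$ and mean $\bar w=\sum_kq_kw_k$. A local step of client $k$ is a gradient step for $F^m$ plus an error of norm at most $\eta\delta_k^m$. Each step therefore increases $\|w_k-w_l\|$ by at most $\eta(\delta_k^m+\delta_l^m)$. Gradients are evaluated at most $c-1$ steps after a synchronization, so at those times

$$\sum_kq_k\|w_k-\bar w\|\le\sum_{k,l}q_kq_l\|w_k-w_l\|\le2\eta(c-1)\delta_{max}.$$

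By smoothness and (3), it follows that $\|\sum_kq_k\nabla F_k(w_k)-\nabla F(\bar w)\|\le\mu R$. The mean $\bar w^+$ after the next step thus satisfies

$$\|\bar w^+-\omega^*\|\le(1-\eta\mu)\|\bar w-\omega^*\|+\eta\mu R,$$

and so $r(\bar w^+)\le(1-\eta\mu)\,r(\bar w)$. Edge aggregation leaves the mean unchanged. Hence $r(y_t)\le(1-B)\,r(\omega(t-\tau_t))$.

Since $r$ is convex and $a_t\ge\alpha_\tau$, the update (1) gives

$$r(\omega(t))\le(1-\alpha_\tau B)\max_{\max(0,\,t-\tau)\le s<t}r(\omega(s)).$$

By induction on $t$, the maximum is at most $(1-\alpha_\tau B)^{(t-\tau)/\tau}r(\omega(0))$, which proves the claim. $\blacksquare$

The term $\sqrt\Delta/\mu$ in $R$ cannot be reduced for arbitrary schedules. In the example of Remark 3 we have $R=1$, and $\omega(t)\to1$ if only node 1 uploads.

## 5 Related Work

### 5.1 Hierarchical and Asynchronous FL

The bounds in Theorems 1 and 2 are due to Wu et al. [1], who adapt the virtual sequence technique of Wang et al. [7]. Their detailed proofs are in a separate supplementary file that was not available to us. Our account of their method rests on their main text, in particular its Definition 1 and Lemma 2. We know of no other proof of these bounds.

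The closest other analysis is that of FedAsync by Xie et al. [4], from which the update (1) comes. The step in our Theorem 2 that replaces $F$ by $G_{\omega(t-1)}$ and applies convexity is theirs. They combine it with a descent estimate for each local step and a bound on the distance between the stale and current models. As we recall them, early arXiv versions of [4] also contain bounds of the shape (5) and (8), and use the gradient bound to control the stale model after a local descent analysis. We have not re-examined those versions. Our simplification is to apply the gradient bound to the *uploaded* model, which removes the local analysis and the delay analysis together.

More recent analyses of asynchronous methods, such as [8], [9], [10], concern different algorithms and prove bounds of a different form.

### 5.2 Gradient Bounds and Delayed Contractions

The estimate in the proof of Lemma 1 is the classical Polyak–Łojasiewicz inequality for strongly convex functions [11]. Nguyen et al. [5] combined it with bounded gradients to obtain $F(\omega)-F(\omega^*)\le V/(2\mu)$, and concluded that a global gradient bound conflicts with strong convexity. We use the same inequality on $\Omega$, where there is no conflict.

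Proposition 1 uses standard contraction arguments. Its final induction is the sequence lemma for delayed iterations given by Feyzmahdavian and Johansson [12, Lemma 3.1].

## 6 Conclusion

Both convergence bounds for HiFL follow, with their original constants, from applying one strong convexity inequality to the cloud update. The argument never examines client or edge training, which explains both its brevity and the limited information in the bounds. For strongly convex losses with exact gradients, a separate contraction argument gives linear convergence to a neighborhood of the optimum. Staleness controls the rate, and heterogeneity controls the radius.
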